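# A Sharp Factor-Two Limit on Recoupling for Noise-Injected Flow Matching from a Gaussian Source

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching on an optimal transport (OT) coupling has no velocity conflict, provided the model can separate arbitrarily close trajectories. Lim, Gupta, Mahoney and Erichson (2026) suggest that a less OT-like coupling may be preferable at finite resolution. We determine how much can be gained when finite resolution is imposed by injecting noise of level $\beta\in(0,1]$ into a standard Gaussian source. For every target with finite second moment, in every dimension, every coupling has irreducible error at least $(1-\sqrt{1-\beta})\,\mathcal W$, where $\mathcal W$ is the maximal source–target alignment. OT has at most twice this error. The factor two is sharp: on a Gaussian target supported in a hyperplane, a lattice coarse-graining of OT approaches it for large dimension and small $\beta$. For a fixed finite dataset and vanishing noise, we also derive lower bounds for the population limit of ReCouple+ and for the ReCouple++ objective. The results concern regression error under population couplings, not the sample quality of trained networks.

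## 1 Introduction

Flow matching (FM) (Lipman et al., 2023; Liu, Gong and Liu, 2023) draws a source–target pair $(Z,Y)$ from a coupling and regresses $Y-Z$ on the interpolant $X_t=(1-t)Z+tY$. The part of the loss that no model can remove is the *irreducible error*. It vanishes for the OT coupling, whose trajectories never meet.

Lim et al. (2026) observe that trajectories which never meet may still be hard to tell apart. They prove that the semi-discrete OT (SDOT) field has Lipschitz constant at least $1/t$, and they introduce a Bayes risk in which the state is observed through Gaussian noise. They then study coarse-grained couplings (ReCouple and ReCouple+), a spatial penalty (ReCouple++), and the source-noise injection of Hui et al. (2025). Their regularity barrier is proved for SDOT alone, which leaves a question open:

> **Once the source is blurred, how much better than OT can any coupling be?**

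We answer this for the irreducible error with a standard Gaussian source. Earlier work is discussed in App. A, and all proofs are in App. B. The contributions are the following.

- **A lower bound for every coupling.** After noise injection, no coupling has less than half the irreducible error of OT (Theorem 1). This holds for every target with finite second moment, every dimension and every noise level. The constant in the lower bound is optimal at each noise level (Proposition 2).
- **A coarse-graining that reaches the limit.** For a Gaussian target on a hyperplane, in high dimension and at small noise, a lattice coarse-graining of OT improves on OT by a factor arbitrarily close to two (Theorem 2).
- **Consequences for the ReCouple family.** For a fixed dataset of $N$ distinct points and vanishing noise, projected-rank blocks of size $B$ have error growing at least linearly in $N/B$ (Corollary 1). In the same limit, the barrier near $t=0$ has a mean-square form that holds for every coupling and every velocity field (Corollary 2).

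## 2 Flow Matching and Optimal Transport

### 2.1 Irreducible Error and Noise Injection

Let $\nu=\mathcal N(0,I_d)$ and $\mu\in\mathcal P_2(\mathbb R^d)$, and let $\Pi(\nu,\mu)$ be the set of their couplings. The symbols $\xi,\xi_1,\xi_2,\dots$ denote standard Gaussian vectors independent of everything else. Write $\operatorname{mmse}(A\mid O)=\mathbb E\|A-\mathbb E[A\mid O]\|^2$.

**Irreducible error.** For $(Z,Y)\sim\pi\in\Pi(\nu,\mu)$, the minimum of the FM loss over all fields is
$$
\mathcal A(\pi)=\int_0^1\operatorname{mmse}(Y-Z\mid X_t)\,dt=\int_0^\infty\operatorname{mmse}(Y\mid Z+uY)\,du. \tag{1}
$$
The second form uses $Y-Z=(Y-X_t)/(1-t)$ and $u=t/(1-t)$.

**Noise injection.** Fix $\beta\in(0,1]$ and put $\rho=\sqrt{1-\beta}$. For $(Z,Y)\sim\gamma\in\Pi(\nu,\mu)$, define
$$
\gamma^\beta=\operatorname{Law}\big(\rho Z+\sqrt\beta\,\xi,\;Y\big)\in\Pi(\nu,\mu).
$$
This is the operation behind Noise-ReCouple. It amounts to observing the original paths at finite resolution: for $\beta<1$ and $\sigma=\sqrt\beta/\rho$, rescaling $u$ in (1) gives
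$$
\mathcal A(\gamma^\beta)=\rho\int_0^\infty\operatorname{mmse}(Y\mid Z+uY+\sigma\xi)\,du . \tag{2}
$$

### 2.2 What OT Achieves

Define the *maximal alignment*
$$
\mathcal W(\mu)=\max_{\pi\in\Pi(\nu,\mu)}\mathbb E_\pi\langle Z,Y\rangle .
$$
It is attained by the quadratic OT coupling $\gamma_{\rm OT}$, which is the SDOT coupling when $\mu=\widehat\mu_N=\frac1N\sum_i\delta_{y_i}$. The following upper bound is standard.

**Proposition 1 (Cost gap controls ambiguity).** *Every $\pi\in\Pi(\nu,\mu)$ satisfies $\mathcal A(\pi)\le2\big(\mathcal W(\mu)-\mathbb E_\pi\langle Z,Y\rangle\big)$. In particular, $\mathcal A(\gamma_{\rm OT}^\beta)\le2(1-\rho)\mathcal W(\mu)$.*

The first inequality has no converse, since a coupling with non-crossing paths has $\mathcal A=0$ whatever its cost. A lower bound for all couplings therefore needs a different argument.

## 3 The Limit of Recoupling

### 3.1 A Lower Bound for Every Coupling

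**Theorem 1 (OT is optimal within a factor of two).** *Let $\nu=\mathcal N(0,I_d)$, $\mu\in\mathcal P_2(\mathbb R^d)$ and $\beta\in(0,1]$. Every $\gamma\in\Pi(\nu,\mu)$ satisfies*
$$
\mathcal A(\gamma^\beta)\;\ge\;\big(1-\sqrt{1-\beta}\big)\,\mathcal W(\mu)\;\ge\;\tfrac12\,\mathcal A(\gamma_{\rm OT}^\beta).
$$

The coupling may be randomized and may depend on $\beta$. Its source marginal must be $\nu$. This covers expected minibatch plans and the infinite-pooling limit of ReCouple+, but not a fixed finite bank of source samples.

**Why the bound holds.** We inject the noise in two equal stages and reveal the intermediate variable $V$ to the regressor. Given $V$, what remains is an independent-coupling problem for the conditional law of $Y$. Two lemmas then give one factor $\sqrt{1-\rho}$ each.

**Lemma 1 (Independent coupling).** *If $\mu$ has finite support, then $\mathcal A(\nu\otimes\mu)\ge\mathcal W(\mu)$.*

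**Lemma 2 (Alignment survives conditioning).** *Let $Z$ be a standard Gaussian vector of any dimension, coupled arbitrarily with a finitely supported $Y\sim\mu$. For $\rho\in[0,1)$, let $V=\sqrt\rho\,Z+\sqrt{1-\rho}\,\xi$ and $\mu_V=\operatorname{Law}(Y\mid V)$. Then*
$$
\mathbb E\,\mathcal W(\mu_V)\ge\sqrt{1-\rho}\;\mathcal W(\mu).
$$

The constant $1-\sqrt{1-\beta}$ cannot be increased for any $\beta$.

**Proposition 2 (Orthonormal data).** *If $\mu$ is uniform on the standard basis of $\mathbb R^N$, then $\mathcal A(\gamma_{\rm OT}^\beta)\le(1-\rho)\mathcal W(\mu)+2$, and $\mathcal W(\mu)\sim\sqrt{2\log N}$ as $N\to\infty$.*

### 3.2 A Coarse-Graining That Gains the Factor Two

**Can OT really be beaten?** In Proposition 2, OT itself approaches the lower bound. We now give a target for which OT approaches the upper bound while another coupling approaches the lower one.

Let $d=k+1$ and $\mu_k=\mathcal N(0,I_k)\otimes\delta_0$. The OT map is $Z\mapsto(Z_{1:k},0)$. We keep this map between the cells of a lattice and discard it inside each cell.

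> **Algorithm 1: Lattice coarse-graining of OT**
>
> **Require:** a lattice $\Lambda\subset\mathbb R^k$ with Voronoi cell $C$; a scale $\sigma>0$; a Borel map $R:\mathbb R\to C$ sending $\mathcal N(0,1)$ to $\operatorname{Unif}(C)$.
>
> 1. Write $Z_{1:k}/\sigma=c+e$ with $c\in\Lambda$ and $e\in C$. Let $\eta_c=\operatorname{Law}(e\mid c)$.
> 2. Take a maximal coupling of $\operatorname{Unif}(C)$ and $\eta_c$. Draw its second coordinate $e'$, given that the first equals $R(Z_{k+1})$.
> 3. **Return** $Y=(\sigma(c+e'),0)$.

Since $Z_{k+1}$ is independent of $c$, the offset $e'$ has law $\eta_c$ given $c$. Hence $Y\sim\mu_k$ exactly.

**Theorem 2 (The factor two is sharp).** *For every $\varepsilon>0$ there are $k$, a lattice $\Lambda\subset\mathbb R^k$ and $\beta_0>0$ with the following property. For each $\beta\in(0,\beta_0)$, the coupling $\gamma\in\Pi(\nu,\mu_k)$ of Algorithm 1 with $\sigma=\sqrt\beta/\rho$ satisfies*
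$$
\mathcal A(\gamma^\beta)<\big(\tfrac12+\varepsilon\big)\mathcal A(\gamma_{\rm OT}^\beta).
$$
*Moreover, fix such a $\beta$ and let $\widehat\mu_N$ consist of i.i.d. samples from $\mu_k$. Almost surely, for all large $N$, some coupling in $\Pi(\nu,\widehat\mu_N)$ satisfies the same inequality relative to SDOT.*

**Why coarse-graining helps.** Under OT, the uncertainty about $Y$ decays gradually. Under Algorithm 1, the offset $e'$ can be read from the spare coordinate, so only the cell is uncertain. The initial error is larger, but the cells move apart and soon become decodable. For good high-dimensional lattices this happens abruptly.

### 3.3 Consequences for ReCouple+ and ReCouple++

In this subsection $\widehat\mu_N$ is fixed and has $N\ge2$ distinct atoms, with minimum distance $\delta_{\min}$.

**Projected-rank blocks.** Let $B$ divide $N$ and put $Q=N/B$. Fix a direction $\theta$ and cut $\mathbb R^d$ along it into $Q$ slabs of equal Gaussian mass. Call a coupling *slab-constrained* if it sends each slab to its own block of $B$ atoms. Lim et al. prove that ReCouple+ converges to such a coupling as the pooling factor grows.

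**Corollary 1 (Cost of slab walls).** *Every slab-constrained $\gamma\in\Pi(\nu,\widehat\mu_N)$ satisfies*
$$
\liminf_{\beta\to0}\frac{\mathcal A(\gamma^\beta)}{\beta}\ge\frac{\delta_{\min}(N/B-1)}{4\sqrt{2\pi}},
\qquad\text{whereas}\qquad
\limsup_{\beta\to0}\frac{\mathcal A(\gamma_{\rm OT}^\beta)}{\beta}\le\max_i\|y_i\|\sqrt{2\log N}.
$$

On well-separated data with many blocks, this form of coarse-graining therefore increases the small-noise error.

**The barrier at time zero.** For a field $v$, the resolution risk, regression loss and spatial penalty of Lim et al. are
$$
\mathcal D_{\gamma,\sigma}(t)=\operatorname{mmse}(Y-Z\mid X_t+\sigma\xi),\qquad \mathcal L(v;t)=\mathbb E\|v_t(X_t)-(Y-Z)\|^2,
$$
$$
\mathcal R_\sigma(v;t)=\frac1{2\sigma^2}\,\mathbb E\|v_t(X_t+\sigma\xi)-v_t(X_t)\|^2 .
$$

**Corollary 2 (A barrier for all couplings).** *Write $\mathcal W=\mathcal W(\widehat\mu_N)$. As $\sigma\to0$,*
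$$
\big(\tfrac12-o(1)\big)\sigma^2\mathcal W\le\inf_{\gamma\in\Pi(\nu,\widehat\mu_N)}\int_0^{\sqrt\sigma}\mathcal D_{\gamma,\sigma}\,dt\le\int_0^{\sqrt\sigma}\mathcal D_{\gamma_{\rm OT},\sigma}\,dt\le(1+o(1))\,\sigma^2\mathcal W .
$$
*Consequently, uniformly over couplings $\gamma$, measurable fields $v$ and weights $\lambda>0$,*
$$
\int_0^{\sqrt\sigma}\big(\mathcal L+\lambda\mathcal R_\sigma\big)\,dt\ge\big(\tfrac12-o(1)\big)\frac{\lambda\sigma^2}{\lambda+2\sigma^2}\,\mathcal W .
$$

The cellwise Jacobian of SDOT accounts for only $o(\sigma^2)$ on this window. The term above is thus not captured by the small-$\sigma$ expansion of Lim et al., which assumes a fixed time and a smooth positive density.

## 4 Conclusion

With a standard Gaussian source and noise injection, the best achievable irreducible error is determined within a factor of two by the maximal alignment. OT always lies in that range, and a suitable coarse-graining can recover the whole factor in the limit. Any larger benefit of a non-OT population coupling must come from something other than this error, such as network approximation or optimization. For the constant-resolution risk $\mathcal D_{\gamma,\sigma}$, our comparison covers only the initial window, and we make no claim about times near $1$.

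# Appendix

## A Related Work

**Couplings for flow matching.** Liu, Gong and Liu (2023) and Pooladian et al. (2023) relate velocity conflict to transport cost, and Proposition 1 is of that kind. Boïté et al. (2026) give convergence rates for minibatch plans. These works analyze particular couplings. The closest work is Lim et al. (2026), whose barrier is a supremum-norm bound for exact extensions of the SDOT field. We know of no earlier sharp lower bound over all couplings for $\beta<1$.

**Alignment and Gaussian channels.** J. Liu (2025, 2026) characterizes $\mathcal W$ up to universal constants by a rate-distortion integral. Zadik (2026) connects Gaussian suprema with integrated estimation error. Lemma 1 is a comparison of this type with constant one. Its proof uses stochastic localization (Eldan, 2013) and the principle that contracting the input of a Gaussian channel loses information (Aishwarya and Li, 2025).

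**Gaussian isoperimetry.** The preprint arXiv:2612.50625 shows that the Brenier map minimizes the Gaussian nuclear total variation among maps with a given law, and treats a related extremal problem for measure-valued maps. Lemma 2 belongs to this group of results. Our proof uses the simplicial profile of Milman and Neeman (2022), a stability estimate akin to that of Milman and Xu (2025), Hörmander's (1965) $L^2$ method, and heat-flow interpolation as in Bakry and Ledoux (1996).

We claim no priority for Lemmas 1 and 2, and prove them so that the constants can be checked. The contributions are the bound for all couplings, its sharpness, and the corollaries.

**Lattice coding.** Theorem 2 uses the fact that the quantization error of a good lattice is nearly Gaussian (Zamir and Feder, 1996). Treating that error as channel noise is familiar from Erez and Zamir (2004).

## B Theoretical Results and Proofs

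Write $\|A\|_2=(\mathbb E\|A\|^2)^{1/2}$. The functional $\mathcal W$ is concave in $\mu$ and invariant under translations and isometric embeddings. By gluing couplings, $|\mathcal W(\mu)-\mathcal W(\mu')|\le\sqrt d\,W_2(\mu,\mu')$.

### B.1 Proof of Proposition 1

The field $v_t^*(x)=\mathbb E[Y-Z\mid X_t=x]$ solves the continuity equation from $\nu$ to $\mu$. The Benamou–Brenier formula gives
$$
\mathcal A(\pi)=\mathbb E\|Y-Z\|^2-\int_0^1\mathbb E\|v_t^*(X_t)\|^2dt\le\mathbb E\|Y-Z\|^2-W_2^2(\nu,\mu).
$$
The right side equals $2(\mathcal W(\mu)-\mathbb E_\pi\langle Z,Y\rangle)$. Under $\gamma_{\rm OT}^\beta$ the alignment is $\rho\,\mathcal W(\mu)$. ∎

### B.2 Proof of Theorem 1 and Proposition 2

**Lemma 3 (Continuity).** *Fix $\beta\in(0,1]$. If couplings $\gamma_n$ with source marginal $\nu$ converge to $\gamma$ in $W_2$, then $\mathcal A(\gamma_n^\beta)\to\mathcal A(\gamma^\beta)$.*

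*Proof.* Realize the couplings so that $(Z_n,Y_n)\to(Z,Y)$ in $L^2$, and fix $u$. Given these variables, the observations $O_n$ and $O$ in (1) are Gaussian with covariance $\beta I$, and their means differ by $o(1)$ in $L^2$. Couple them so that $\mathbb P(O_n\ne O)\to0$. Then
$$
\|Y_n-f(O_n)\|_2-\|Y-f(O)\|_2\to0
$$
uniformly over estimators with $\|f\|\le K$.

Projecting an estimator onto the ball of radius $K$ raises its root mean-square error by at most $\|(\|Y_n\|-K)_+\|_2$. This tends to zero uniformly in $n$ as $K\to\infty$. So the integrand of (1) converges for each $u$. It is bounded by $\min\{\mathbb E\|Y_n\|^2,d/u^2\}$, and dominated convergence applies. ∎

**Proof of Theorem 1.** By quantizing $Y$ and using Lemma 3, we may assume that $\mu$ has finite support. Put
$$
s=\sqrt{1-\rho},\qquad V=\sqrt\rho\,Z+s\xi_1 .
$$
Then $\sqrt\rho\,V+s\xi_2$ equals $\rho Z$ plus independent Gaussian noise of variance $(1+\rho)s^2=\beta$. Hence $(\sqrt\rho\,V+s\xi_2,\,Y)\sim\gamma^\beta$.

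The observation in (1) is a function of the pair $(V,\,uY+s\xi_2)$. Conditioning on $V$, rescaling $u$ and applying Lemma 1 gives
$$
\mathcal A(\gamma^\beta)\ge\int_0^\infty\operatorname{mmse}(Y\mid V,\,uY+s\xi_2)\,du
=s\,\mathbb E\,\mathcal A(\nu\otimes\mu_V)\ge s\,\mathbb E\,\mathcal W(\mu_V). \tag{3}
$$
By Lemma 2, this is at least $s^2\mathcal W(\mu)$. The second inequality of the theorem is Proposition 1. ∎

**Proof of Proposition 2.** The OT map selects the basis vector with index $J=\arg\max_iZ_i$. Thus $\mathcal W=\mathbb E\max_iZ_i\sim\sqrt{2\log N}$.

Let $Z'=\rho Z+\sqrt\beta\,\xi$ and $G=\max_iZ_i'-Z_J'$. Then $g:=\mathbb EG=(1-\rho)\mathcal W$. The Gaussian Poincaré inequality gives $\operatorname{Var}(\max_iZ_i)\le1$. Since $\xi_J$ is standard normal and independent of $Z$, both terms of $G$ have variance at most one.

For $u\le g$, estimate $Y$ by $0$, with squared error $1$. For $u>g$, choose the basis vector at the largest coordinate of $Z'+uY$. This is correct when $u>G$ and otherwise has squared error at most $2$. Therefore
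$$
\mathcal A(\gamma_{\rm OT}^\beta)\le g+2\,\mathbb E(G-g)_+=g+\mathbb E|G-g|\le g+2 .\qquad∎
$$

### B.3 Proof of Theorem 2

**Step 1: The value for OT.** By (2),
$$
\mathcal A(\gamma_{\rm OT}^\beta)=\rho k\int_0^\infty\frac{\sigma^2\,du}{(1+u)^2+\sigma^2}=\rho k\sigma\arctan\sigma\sim k\sigma^2\qquad(\sigma\to0).
$$

**Step 2: The lattice.** Let $e_0\sim\operatorname{Unif}(C)$. There are lattices $\Lambda\subset\mathbb R^k$ whose normalized second moment $G_k=\mathbb E\|e_0\|^2/(k|C|^{2/k})$ tends to $1/(2\pi\mathrm e)$ as $k\to\infty$ (Zamir and Feder, 1996, who credit Poltyrev).

Fix $h>0$ and scale such a lattice so that $\mathbb E\|e_0\|^2=kh^2$. The relative entropy of $e_0$ with respect to $\mathcal N(0,h^2I_k)$ is then $\frac k2\log(2\pi\mathrm eG_k)=o(k)$. Talagrand's (1996) inequality $W_2^2\le2h^2\,\mathrm{KL}$ gives
$$
\epsilon_k:=W_2\big(\operatorname{Law}(e_0),\mathcal N(0,h^2I_k)\big)=o(\sqrt k).
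$$
Put $\alpha=\sqrt{1+h^{-2}}$. The laws of $e_0+\xi$ and $\alpha e_0$ are within $\epsilon_k$ and $\alpha\epsilon_k$, respectively, of $\mathcal N(0,(h^2+1)I_k)$. Since $\alpha e_0\in\alpha C$,
$$
\|\operatorname{dist}(e_0+\xi,\alpha C)\|_2\le(1+\alpha)\epsilon_k. \tag{4}
$$

**Step 3: Reading the offset.** Keep $k$, $h$ and $R$ fixed, and let $\sigma\to0$. The density of $\eta_c$ on the bounded set $C$ is proportional to $\exp(-\sigma^2\langle c,x\rangle-\sigma^2\|x\|^2/2)$. Also $\sigma^2c=\sigma Z_{1:k}-\sigma^2e\to0$. So the expected total variation distance between $\eta_c$ and $\operatorname{Unif}(C)$ tends to zero. In particular, $\mathbb P(e'\ne R(Z_{k+1}))\to0$, and the law of $e$ converges to that of $e_0$.

Put $y=c+e'$. The observation in (2) is equivalent to the pair
$$
w=(1+u)c+e+\xi_{1:k}+ue',\qquad w'=Z_{k+1}+\sigma\xi_{k+1}.
$$
With $m_\sigma(u)=\operatorname{mmse}(y\mid w,w')$, we have $\mathcal A(\gamma^\beta)=\rho\sigma^2\int_0^\infty m_\sigma\,du$.

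Let $\hat e=\mathbb E[R(Z_{k+1})\mid w']$. Strong continuity of the Ornstein–Uhlenbeck semigroup in $L^2$ gives $\|\hat e-R(Z_{k+1})\|_2\to0$, and hence $\|\hat e-e'\|_2\to0$. The regressor can compute
$$
w-u\hat e=(1+u)c+n,\qquad n:=e+\xi_{1:k}+u(e'-\hat e).
$$
For fixed $u$, the law of $n$ converges in $W_2$ to that of $e_0+\xi$.

**Step 4: Two estimators of the cell.** We estimate $y$ by $\hat c+\hat e$. The linear choice $\hat c=(w-u\hat e)/(1+u)$ gives
$$
\limsup_{\sigma\to0}m_\sigma(u)\le\frac{k(h^2+1)}{(1+u)^2}. \tag{5}
$$
For $1+u>\alpha$, round this estimate to the nearest lattice point, and let $p=\hat c-c\in\Lambda$. Then $\|n-(1+u)p\|\le\|n\|$, so $\langle n,p\rangle\ge(1+u)\|p\|^2/2$. Every $x\in\alpha C$ satisfies $\langle x,p\rangle\le\alpha\|p\|^2/2$, because $C$ is the Voronoi cell. Subtracting yields
$$
\|p\|\le\frac{2\operatorname{dist}(n,\alpha C)}{1+u-\alpha}.
$$
Together with (4), this gives
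$$
\limsup_{\sigma\to0}m_\sigma(u)\le\frac{4(1+\alpha)^2\epsilon_k^2}{(1+u-\alpha)^2}. \tag{6}
$$

**Step 5: Integration.** The estimator $w/(1+u)$ shows that $m_\sigma(u)\le(\operatorname{diam}(C)^2+k)/(1+u)^2$ for all $\sigma$. The reverse Fatou lemma therefore applies. Fix $\tau>0$, and use (5) for $1+u\le\alpha+\tau$ and (6) otherwise. With Step 1,
$$
\limsup_{\beta\to0}\frac{\mathcal A(\gamma^\beta)}{\mathcal A(\gamma_{\rm OT}^\beta)}
\le(h^2+1)\Big(1-\frac1{\alpha+\tau}\Big)+\frac{4(1+\alpha)^2\epsilon_k^2}{k\tau}.
$$
As $h\to\infty$,
$$
(h^2+1)(1-1/\alpha)=h^2+1-h\sqrt{h^2+1}\to\tfrac12 .
$$
Choose $h$ large, then $\tau$ small, then $k$ large. The bound becomes less than $\frac12+\varepsilon$.

**Step 6: Finite datasets.** Almost surely $\widehat\mu_N\to\mu_k$ in $W_2$. By stability and uniqueness of OT, the SDOT couplings converge in $W_2$ to $\gamma_{\rm OT}$. Gluing $\gamma$ with an optimal plan from $\mu_k$ to $\widehat\mu_N$ gives couplings converging to $\gamma$. Lemma 3 transfers the strict inequality. ∎

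### B.4 Proof of Corollaries 1 and 2

**Proof of Corollary 1.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The walls are at $\langle\theta,z\rangle=c_q:=\Phi^{-1}(q/Q)$ for $1\le q<Q$. With $s$ and $V$ as in (3), the law $\mu_V$ gives the first $q$ blocks total mass $\Phi(x_q)$, where
$$
x_q=\frac{c_q-\sqrt\rho\,\langle\theta,V\rangle}{s}.
$$
So $\mu_V$ is a mixture of two-point laws with weights $\Phi(x_q)$ and $1-\Phi(x_q)$. Such a law on $\{y,y'\}$ has alignment $\|y-y'\|\varphi(x_q)$. By concavity,
$$
\mathcal W(\mu_V)\ge\delta_{\min}\max_q\varphi(x_q).
$$

The $x_q$ are separated by a constant multiple of $1/s$, so this maximum equals $\sum_q\varphi(x_q)-o(s)$ uniformly in $V$. Gaussian convolution gives $\mathbb E\varphi(x_q)=s\varphi(c_q)$. Concavity of $\varphi\circ\Phi^{-1}$ gives
$$
\sum_q\varphi(c_q)\ge\sqrt{2/\pi}\sum_q\min\{q/Q,\,1-q/Q\}\ge\sqrt{2/\pi}\;\frac{Q-1}4 .
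$$
Insert these estimates into (3) and use $s^2\sim\beta/2$. The SDOT bound follows from Proposition 1 and $\mathcal W\le\mathbb E\max_i\langle Z,y_i\rangle\le\max_i\|y_i\|\sqrt{2\log N}$. ∎

**Proof of Corollary 2.**

**Step 1: Lower bound.** Put $s=\sigma/\sqrt2$ and $V=Z+s\xi_1$. The observation $X_t+\sigma\xi$ can be simulated by adding independent noise to $(1-t)V+(tY+s\xi_2)$. Let $m(t)=\operatorname{mmse}(Y\mid V,\,tY+s\xi_2)$. Since $\|Z-V\|_2=s\sqrt d$,
$$
\sqrt{m(t)}\le\sqrt{\mathcal D_{\gamma,\sigma}(t)}+s\sqrt d .
$$
As in (3), Lemmas 1 and 2, the latter with $\rho=1/(1+s^2)$, give
$$
\int_0^\infty m\,dt\ge\frac{s^2}{\sqrt{1+s^2}}\,\mathcal W .
$$
Nearest-atom decoding gives
$$
m(t)\le N\max_{i,j}\|y_i-y_j\|^2\,\exp\big(-t^2\delta_{\min}^2/(8s^2)\big).
$$
So the integral of $m$ over $t>\sqrt\sigma$ is $o(\sigma^2)$, uniformly in $\gamma$. Minkowski's inequality in $L^2(0,\sqrt\sigma)$ proves the lower bound.

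**Step 2: Upper bound.** Let $W_t=X_t+\sigma\xi$. Since $Y-Z=(Y-W_t+\sigma\xi)/(1-t)$,
$$
\sqrt{\mathcal D_{\gamma_{\rm OT},\sigma}(t)}\le\frac{\sqrt{\operatorname{mmse}(Y\mid W_t)}+\sigma\sqrt d}{1-t}.
$$
For $t\le\sqrt\sigma$, the noise level in $W_t/(1-t)$ is at most $\sigma'=\sigma/(1-\sqrt\sigma)$. By (2) and Proposition 1,
$$
\int_0^{\sqrt\sigma}\frac{\operatorname{mmse}(Y\mid W_t)}{(1-t)^2}\,dt\le2\big(\sqrt{1+\sigma'^2}-1\big)\mathcal W\le\sigma'^2\mathcal W .
$$
Apply Minkowski's inequality again.

**Step 3: The objective.** Using $v_t(W_t)$ as an estimator of $Y-Z$ gives
$$
\mathcal D_{\gamma,\sigma}\le\big(\sqrt{\mathcal L}+\sigma\sqrt{2\mathcal R_\sigma}\big)^2\le(1+2\sigma^2/\lambda)(\mathcal L+\lambda\mathcal R_\sigma).\qquad∎
$$

### B.5 Proof of Lemma 1

We use two standard facts.

- **I-MMSE** (Guo et al., 2005). For square-integrable $A$, $\frac d{dt}I(A;\sqrt tA+\xi)=\frac12\operatorname{mmse}(A\mid\sqrt tA+\xi)$. The same holds conditionally on side information independent of $\xi$.
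- **Brascamp–Lieb** (1976). A density $\mathrm e^{-U}$ with $\nabla^2U\succeq cI$ has covariance at most $I/c$.

**Step 1: Alignment as an integral of information.** Write $\mu=\sum_{i\le N}\mu_i\delta_{y_i}$ with $\mu_i>0$, and let
$$
F(b)=\max_{\operatorname{Law}(X,Y)\in\Pi(\nu,\mu)}\big\{b\,\mathbb E\langle X,Y\rangle-I(X;Y)\big\}.
$$
The maximizer is the entropic plan
$$
\mathbb P(Y=y_i\mid X=x)=\mu_i\exp\big(b\langle x,y_i\rangle+\psi_i-\phi(x)\big).
$$
Here $\phi$ is the normalizing log-sum-exp, which is convex, and $\psi$ minimizes $\mathbb E\phi(X)-\sum_i\mu_i\psi_i$. Modulo constants, this function of $\psi$ is coercive with positive definite Hessian. Hence $F$ is smooth and $F'(b)=\mathbb E\langle X,Y\rangle$.

The information of the maximizer is $I_b=bF'(b)-F(b)$. Also $F(0)=F'(0)=0$ and $b\mathcal W-\log N\le F(b)\le b\mathcal W$. Integrating $(F/b)'$ gives
$$
\mathcal W(\mu)=\int_0^\infty I_b\,b^{-2}\,db. \tag{7}
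$$

**Step 2: $I_b\le I(Y;bY+\xi)$.** Under the entropic plan, put $O_1=\sqrt tX+\xi_1$ and $O_2=\sqrt rY+\xi_2$. Given $O_1=o$ and $Y=y$, the density of $X$ is proportional to
$$
\exp\Big(\langle by+\sqrt t\,o,x\rangle-\tfrac{1+t}2\|x\|^2-\phi(x)\Big).
$$
This formula defines a mean $g(o,y)$ for every $y\in\mathbb R^d$. Its derivative in $y$ is $b$ times the covariance, so $g(o,\cdot)$ is $b/(1+t)$-Lipschitz.

Let $\Theta(t,r)=I(Y;O_1,O_2)=I(X,Y;O_1,O_2)-I(X;O_1\mid Y)$. The I-MMSE formula gives $2\,\partial_r\Theta=\operatorname{mmse}(Y\mid O_1,O_2)$ and
$$
\begin{aligned}
2\,\partial_t\Theta&=\operatorname{mmse}(X\mid O_1,O_2)-\operatorname{mmse}(X\mid O_1,Y)\\
&=\operatorname{mmse}\big(g(O_1,Y)\mid O_1,O_2\big)\le\frac{b^2}{(1+t)^2}\operatorname{mmse}(Y\mid O_1,O_2).
\end{aligned}
$$
Thus $t\mapsto\Theta(t,b^2/(1+t))$ is nonincreasing. In particular, $I(Y;\sqrt tX+\xi_1)\le\Theta(0,b^2)=I(Y;bY+\xi)$. Let $t\to\infty$ and use lower semicontinuity of mutual information.

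**Step 3: Integration.** We have $I(Y;bY+\xi)=\int_0^bu\operatorname{mmse}(Y\mid uY+\xi)\,du$. By (7), Step 2 and Tonelli's theorem,
$$
\mathcal W(\mu)\le\int_0^\infty\operatorname{mmse}(Y\mid uY+\xi)\,du=\mathcal A(\nu\otimes\mu).\qquad∎
$$

### B.6 Proof of Lemma 2

**Step 1: Reduction to a simplex.** The case of one atom is trivial. Otherwise append to each $y_i$ a small multiple of the $i$-th basis vector of $\mathbb R^N$, and pass to the affine hull. By continuity of $\mathcal W$, we may assume that the atoms are the vertices of a simplex in $\mathbb R^n$, $n=N-1$. A law on them is determined by its mean $m$, and we write $\mathcal W(m)$ for its alignment.

Let $X\sim\mathcal N(0,I_n)$ have density $\varphi$. Put $\phi_0(x)=\max_i\langle x,y_i\rangle$ and $\Psi(a)=\mathbb E\phi_0(a+X)$. Every function on the vertices is affine, so Kantorovich duality reads
$$
\mathcal W(m)=\inf_a\{\Psi(a)-\langle a,m\rangle\}.
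$$

Let $\mathsf M$ be $\varphi$ times the distributional Hessian of $\phi_0(a+\cdot)$. This matrix measure lives on the walls between the $N$ cones where $\phi_0(a+\cdot)$ is affine. On the wall between cones $i$ and $j$, it is a positive multiple of $(y_i-y_j)(y_i-y_j)^\top$. Therefore
$$
H:=\nabla^2\Psi(a)=\int\mathsf M\succ0,\qquad \mathsf M(dx)\,(a+x)=0. \tag{8}
$$
For $m$ in the open simplex, the minimizer $a(m)$ exists and is smooth. Legendre duality and Gaussian integration by parts give
$$
m=\nabla\Psi(a),\qquad\nabla^2\mathcal W(m)=-H^{-1},\qquad\mathcal W(m)=\mathbb E\langle X,\nabla\phi_0(a+X)\rangle=\operatorname{tr}H. \tag{9}
$$

**Step 2: A weighted divergence estimate.** Let $K=\nabla^2\phi$, where $\phi$ is smooth and $\epsilon I\preceq K\preceq C_0I$. Put $\partial_j^*=x_j-\partial_j$. Let $w\in C_c^\infty(\mathbb R^n;\mathbb R^n)$ satisfy $\operatorname{div}(\varphi w)=0$. We claim that some antisymmetric matrix field $\omega\in L^2(\varphi)$ satisfies
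$$
(\partial^*\omega)_i:=\sum_j\partial_j^*\omega_{ij}=w_i,\qquad\mathbb E\operatorname{tr}(\omega^\top K\omega)\le\mathbb E\,w^\top Kw. \tag{10}
$$

If $n=1$, then $w=0$. If $n\ge2$, the equation has a solution by the compactly supported Poincaré lemma. Choose the weak solution that minimizes $\mathbb E\operatorname{tr}(\omega^\top K\omega)$. Adding $\sum_l\partial_l^*\chi_{ijl}$, for a totally antisymmetric test field $\chi$, preserves the equation. Minimality therefore gives, in the sense of distributions,
$$
(P\omega)_{ijl}:=\sum_{\text{cyclic in }i,j,l}\partial_l(K\omega+\omega K)_{ij}=0 .
$$
The terms of $P$ in which $K$ is differentiated cancel, because $\nabla^3\phi$ is symmetric.

Now let $\omega$ be any smooth, compactly supported, antisymmetric field. Integrate by parts twice, using $[\partial_j,\partial_l^*]=\delta_{jl}$. The derivatives of $K$ again drop out, being contracted with an antisymmetric pair of indices. We obtain
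$$
\mathbb E(\partial^*\omega)^\top K\,\partial^*\omega=\mathbb E\operatorname{tr}(\omega^\top K\omega)+\mathbb E\sum_{i,j,k,l}K_{ik}\,\partial_l\omega_{ij}\,\partial_j\omega_{kl}.
$$

At a given point, rotate so that $K=\operatorname{diag}(k_i)$. In the last sum, the terms with $j=l$ are nonnegative. The others involve three distinct indices. For the indices $1,2,3$, put $p_1=\partial_1\omega_{23}$, $p_2=\partial_2\omega_{31}$, $p_3=\partial_3\omega_{12}$, and
$$
f(x)=k_1(p_2-x)(p_3-x)+k_2(p_1-x)(p_3-x)+k_3(p_1-x)(p_2-x).
$$
These indices contribute $-2f(0)$, and $f'(0)=-(P\omega)_{123}$. The quadratic $f$ is nonpositive at the median of the $p_i$, so its discriminant is nonnegative:
$$
4(k_1+k_2+k_3)f(0)\le(P\omega)_{123}^2 .
$$
Summing over triples gives
$$
\mathbb E\operatorname{tr}(\omega^\top K\omega)\le\mathbb E(\partial^*\omega)^\top K\,\partial^*\omega+(6\epsilon)^{-1}\,\mathbb E\|P\omega\|^2 .
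$$

Both $\partial^*$ and $P$ are first-order operators with smooth coefficients and bounded principal part. Cutting off and then mollifying (Friedrichs' lemma) gives smooth compactly supported fields $\omega^{(r)}$ converging to the minimal solution, with $\partial^*\omega^{(r)}\to w$ and $P\omega^{(r)}\to0$, all in $L^2(\varphi)$. Passing to the limit proves (10).

**Step 3: A Poincaré inequality on the walls.** Let $\zeta(x)=Sx+b$ with $S$ symmetric, and write $\|g\|_{\mathsf M}^2=\int g^\top\mathsf Mg$. We claim that
$$
\int\mathsf M\zeta=0\quad\Longrightarrow\quad\|\zeta\|_{\mathsf M}^2\le\operatorname{tr}(SHS). \tag{11}
$$

For $w$, $K$ and $\omega$ as in (10), integration by parts and Cauchy–Schwarz give
$$
\mathbb E\,w^\top K\zeta=\mathbb E\operatorname{tr}(\omega^\top KS)\le(\mathbb E\,w^\top Kw)^{1/2}\,(\mathbb E\operatorname{tr}SKS)^{1/2}.
$$
Take for $\phi$ a mollification of $\phi_0(a+\cdot)$ plus $\epsilon\|x\|^2/2$, and remove the regularization. This yields
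$$
\int w^\top\mathsf M\zeta\le\|w\|_{\mathsf M}\operatorname{tr}(SHS)^{1/2}.
$$

It remains to show that $\zeta$ lies in the $L^2(\mathsf M)$-closure of these fields $w$. Let $g\in L^2(\mathsf M)$ be orthogonal to all of them. The locally finite vector measure $\varphi^{-1}\mathsf Mg$ annihilates every divergence-free test field. By de Rham's theorem it equals $\nabla p$ for some $p\in BV_{\rm loc}$, and $p$ is constant on each open cone.

By affine independence of the $y_i$, there is a vector $b'$ such that $p=\langle b',\nabla\phi_0(a+\cdot)\rangle$ up to a constant. Hence $\mathsf Mg=\mathsf Mb'$, and $\int\zeta^\top\mathsf Mg=0$ by the hypothesis of (11). So $\zeta$ lies in the closure, and (11) follows.

**Step 4: A fourth-derivative inequality.** For symmetric $S$, put $\Delta_S=\operatorname{tr}(S\nabla^2)$ and $r_S=\nabla\Delta_S\Psi(a)$. Gaussian integration by parts gives
$$
\partial_{ijk}\Psi=\int x_k\,\mathsf M_{ij},\qquad\partial_{ijkl}\Psi=\int(x_kx_l-\delta_{kl})\,\mathsf M_{ij}.
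$$
These tensors are fully symmetric. Hence $r_S=\int\mathsf MSx$ and $\Delta_S^2\Psi=\|Sx\|_{\mathsf M}^2-\operatorname{tr}(SHS)$.

The field $\zeta_S=Sx-H^{-1}r_S$ satisfies $\int\mathsf M\zeta_S=0$. By (11), the quadratic form
$$
q(S):=r_S^\top H^{-1}r_S-\Delta_S^2\Psi=\operatorname{tr}(SHS)-\|\zeta_S\|_{\mathsf M}^2
$$
is nonnegative. By (8), $\zeta_I=x+a$ and $\mathsf M\zeta_I=0$. The associated bilinear form thus satisfies $q(S,I)=\operatorname{tr}(SH)$. Cauchy–Schwarz and (9) give
$$
q(S)\ge\frac{\operatorname{tr}(SH)^2}{\mathcal W(m)}. \tag{12}
$$

**Step 5: Heat flow.** Let $(Z_t)_{t\le1}$ be a Brownian motion with $Z_1=Z$. Put
$$
f(z)=\mathbb E[Y\mid Z=z],\qquad m(t,x)=\mathbb Ef(x+\sqrt{1-t}\,\xi),\qquad\mathcal I(t)=\mathbb E\,\mathcal W(m(t,Z_t)).
$$
Then $\mathcal I(0)=\mathcal W(\mu)$ and $\mathcal I(\rho)=\mathbb E\,\mathcal W(\mu_V)$.

Convolve $f$ with a narrow Gaussian and shrink it slightly toward the barycenter of the simplex. This changes the two values arbitrarily little. So we may assume that $m$ is smooth with bounded derivatives and takes values in a compact subset of the open simplex.

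Write $\mathsf L=\partial_t+\frac12\Delta_x$, $a=a(m)$, $v_k=\partial_ka$, $S=\sum_kv_kv_k^\top$ and $\kappa=\operatorname{tr}(SH)$. From $\mathsf Lm=0$ and (9),
$$
\mathsf L\,\mathcal W(m)=-\tfrac12\kappa,\qquad\mathsf La=-\tfrac12H^{-1}r_S .
$$
Since $\partial_km=Hv_k$,
$$
\kappa=\max_{(\bar v_k)}\sum_k\big(2\langle\bar v_k,\partial_km\rangle-\bar v_k^\top H\bar v_k\big).
$$
At a point with $0<t<1$, freeze the $\bar v_k$ at their maximizing values $v_k$. The resulting function touches $\kappa$ from below. Using $\mathsf L\,\partial_km=0$ and (12), we get at that point
$$
\mathsf L\kappa\ge-\langle r_S,\mathsf La\rangle-\tfrac12\Delta_S^2\Psi=\tfrac12q(S)\ge\frac{\kappa^2}{2\,\mathcal W(m)}.
$$

Let $\mathcal K(t)=\mathbb E\kappa(t,Z_t)$. Itô's formula and Cauchy–Schwarz give $\mathcal I'=-\mathcal K/2$ and $\mathcal K'\ge\mathcal K^2/(2\mathcal I)$. Therefore
$$
(\mathcal I^2)''=\tfrac12\mathcal K^2-\mathcal I\mathcal K'\le0 .
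$$
The function $\mathcal I^2$ is concave and nonnegative on $[0,1]$, so $\mathcal I(\rho)^2\ge(1-\rho)\,\mathcal I(0)^2$. ∎
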